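# A Short Proof of the Central Limit Theorem for a Test for Constancy of the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Wornowizki, Fried and Dehling showed that Gini's mean difference of logarithmic block variances is asymptotically normal for an absolutely regular time series with constant variance. We give a short proof of this theorem. One replacement argument turns the dependent block sums into independent standard normal variables. This settles the dependence between the blocks, the centering and the limit variance together. The only limit theorem used is the central limit theorem for i.i.d. variables, and the only fact about mixing is Davydov's covariance inequality. The proof covers strongly mixing processes and a wider range of block lengths, and it also yields the studentized version of the theorem.

## 1. Introduction

Many methods for time series presuppose that the variance does not change. Wornowizki, Fried and Meintanis [16] check this for independent data by comparing the sample variances of consecutive blocks. Schmidt, Wornowizki, Fried and Dehling [14] turn this comparison into an asymptotic test for dependent data with a trend. Under their null hypothesis, the observations are

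$$X_i=\sigma_H Y_i+\mu(i/n),\qquad 1\le i\le n, \tag{1}$$

with a constant $\sigma_H>0$, a Lipschitz function $\mu:[0,1]\to\mathbb R$ and a strictly stationary process $(Y_i)_{i\ge1}$ of mean zero and variance one.

Put $\ell=\lfloor n^s\rfloor$ and $b=\lfloor n/\ell\rfloor$. For $i$ in the block $B_j=\{(j-1)\ell+1,\dots,j\ell\}$, let $\tilde X_i=X_i-\ell^{-1}\sum_{r\in B_j}X_r$. The test statistic is

$$U(n)=\frac1{b(b-1)}\sum_{1\le j\ne k\le b}\bigl|\log\hat\sigma_j^2-\log\hat\sigma_k^2\bigr|,\qquad \hat\sigma_j^2=\frac1\ell\sum_{i\in B_j}\tilde X_i^2 .$$

Its asymptotic normality is the main result of [14], stated there as Theorem 2.5.

The proof in [14] first removes the trend and linearizes the logarithm. It then shortens the blocks and couples them with independent copies. The resulting triangular array is treated by a Hoeffding decomposition that changes with $n$, which calls for a Rosenthal inequality, Lyapunov's theorem and a continuous mapping argument for the variance. Finally, the scaling and the centering are replaced by their limits. The latter step rests on the Berry–Esseen theorem of Tikhomirov [15] and a non-uniform bound from Petrov [11].

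Later work follows the same plan. Schmidt [13] treats block means of strongly mixing data with a different coupling. Dehling, Giraudo and Schmidt [5] treat functions of block moments of Bernoulli shifts by $m$-dependent approximation. Both arrive at U-statistics of independent triangular arrays.

We keep the linearization and replace all subsequent steps by one inequality, Proposition 3.2. It compares a Lipschitz function of the block sums with the same function of i.i.d. standard normal variables. Gini's mean difference is such a function, so only the textbook case of a normal sample remains. No coupling, Rosenthal inequality or limit theory for triangular arrays is needed. We also quote no rate in the central limit theorem, but derive the required one from a single Taylor expansion.

The tools have well-known origins. The replacement method is due to Lindeberg [9]; see Chatterjee [2] for its use with nonlinear functions. Rio [12] developed it for strongly mixing sequences, and Dedecker and Rio [4] for Lipschitz test functions of dependent sums. Test functions that depend on the past, together with the Gaussian smoothing used below, appear in Merlevède and Rio [10] and in Dedecker, Merlevède and Rio [3]. Instead of expanding over all lags as in [3], we cut the past at one lag, much as Bolthausen [1] does in Stein's method. Inequality (2) and the idea of Proposition 3.1 come from [14], where it is also pointed out that the block sums behave like independent normal variables. Our contribution is to make this replacement directly in the whole statistic.

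Section 2 states the results, and Section 3 reduces the main theorem to three auxiliary statements. Section 4 comments on other kernels. The appendix contains the remaining proofs in full.

## 2. Main Results

### 2.1. Basic Definitions and Assumptions

We work in model (1). Let $\mathcal F_a=\sigma(Y_1,\dots,Y_a)$, with $\mathcal F_0$ trivial.

**Definition 2.1.** The strong mixing coefficients of $(Y_i)$ are

$$\alpha(k)=\sup\bigl\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ a\ge0,\ A\in\mathcal F_a,\ B\in\sigma(Y_i,\ i\ge a+k)\bigr\}.$$

We assume that, for some $0<\delta\le1$ and $\rho>1$,

- **(B1)** $\mathbb E|Y_1|^{4+2\delta}<\infty$,
- **(B2)** $\alpha(k)\le Ck^{-\rho(2+\delta)(1+\delta)/\delta^2}$ for all $k\ge1$.

The series

$$\kappa^2=\operatorname{Var}(Y_1^2)+2\sum_{k\ge1}\operatorname{Cov}(Y_1^2,Y_{k+1}^2)$$

then converges absolutely (see Section A.1). As in [14], we assume $\kappa>0$ throughout. We abbreviate

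$$\eta=\delta\,\frac{\rho-1}{\rho}\in(0,1),\qquad \theta=\frac2{\sqrt\pi},\qquad \psi^2=\frac43+\frac8\pi(\sqrt3-2).$$

Any real value may be assigned to $\log 0$, since all $\hat\sigma_j^2$ turn out to be positive with probability tending to one.

### 2.2. Asymptotic Normality

**Theorem 2.2.** *Assume (B1), (B2) and $1/(1+\eta)<s<3/4$. Then*

$$\sqrt b\,\Bigl(\frac{\sqrt\ell}{\kappa}\,U(n)-\theta\Bigr)\xrightarrow{\mathcal D}\mathcal N(0,\psi^2)\qquad\text{as }n\to\infty .$$

This contains Theorem 2.5 of [14]. That theorem assumes (B1) and imposes the bound in (B2) on the absolute regularity coefficients $\beta(k)\ge\alpha(k)$. It also requires

$$\Bigl(1+\delta\,\frac{\rho-1}{\rho+1}\Bigr)^{-1}<s<\frac34,$$

which implies our condition on $s$. Its additional lower bounds on $\rho$ and $s$ are not used here.

**Example 2.3.** For $\delta=1$ and $\rho=2$, the conditions of [14] leave no admissible $s$, whereas Theorem 2.2 applies to every $s\in(2/3,3/4)$.

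### 2.3. Estimation of the Long-run Variance

In practice $\kappa$ is unknown. Let $N=b\ell$ be the number of observations in full blocks, and put $\tilde\ell=\lfloor n^q\rfloor$, $\tilde b=\lfloor N/\tilde\ell\rfloor$ and $\hat\sigma_H^2=N^{-1}\sum_{i\le N}\tilde X_i^2$. The subsampling estimator of [14] is

$$\hat\kappa=\sqrt{\frac\pi2}\,\frac1{\tilde b\,\hat\sigma_H^2}\sum_{j=1}^{\tilde b}|V_j|,\qquad V_j=\frac1{\sqrt{\tilde\ell}}\sum_{i=(j-1)\tilde\ell+1}^{j\tilde\ell}\bigl(\tilde X_i^2-\hat\sigma_H^2\bigr).$$

**Corollary 2.4.** *In the setting of Theorem 2.2, let $(1-s)/\eta<q<s$. Then $\sqrt b\,(\hat\kappa-\kappa)\xrightarrow{\mathbb P}0$, and Theorem 2.2 holds with $\hat\kappa$ in place of $\kappa$.*

This contains Corollary 2.8 of [14], from which the critical values of the test are obtained.

## 3. Outline and Main Ideas of the Proofs

For $x\in\mathbb R^b$, let $G(x)=\frac1{b(b-1)}\sum_{j\ne k}|x_j-x_k|$. The triangle inequality gives

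$$|G(x)-G(y)|\le\frac2b\sum_{j=1}^b|x_j-y_j|. \tag{2}$$

Put $\xi_i=(Y_i^2-1)/\kappa$, and let $Z,Z_1,Z_2,\dots$ be i.i.d. standard normal and independent of $(Y_i)$. We evaluate $G$ at the three vectors $\mathbf L,\mathbf W,\mathbf Z\in\mathbb R^b$ with coordinates

$$L_j=\frac{\sqrt\ell}{\kappa}\log\frac{\hat\sigma_j^2}{\sigma_H^2},\qquad W_j=\frac1{\sqrt\ell}\sum_{i\in B_j}\xi_i,\qquad Z_j .$$

Since $G(\mathbf L)=\sqrt\ell\,U(n)/\kappa$, the task is to pass from $\mathbf L$ to $\mathbf W$ and from $\mathbf W$ to $\mathbf Z$.

### 3.1. Linearization

The trend, the block means and the logarithm are removed in one step.

**Proposition 3.1.** *Assume (B1), (B2) and $1/2<s<3/4$. Then*

$$\frac1{\sqrt b}\sum_{j=1}^b|L_j-W_j|\xrightarrow{\mathbb P}0 .$$

### 3.2. Gaussian Replacement

**Proposition 3.2.** *Assume (B1) and (B2). There is a constant $C$ such that, for all positive integers $\ell,b$ and all $F:\mathbb R^b\to\mathbb R$ with $|F(x)-F(y)|\le b^{-1}\sum_j|x_j-y_j|$,*

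$$|\mathbb EF(\mathbf W)-\mathbb EF(\mathbf Z)|\le C\ell^{-\eta/2}.$$

The idea is to exchange the $\xi_i$ for normal variables one at a time, starting from the last. When $\xi_i$ is exchanged, everything after it is already Gaussian and can be integrated out, which smooths $F$. Everything before it belongs to the past, and the covariance inequality applies whether or not that past lies in the same block. For this reason the blocks never have to be made independent.

### 3.3. Proof of Theorem 2.2

The Gaussian case is classical; see Hoeffding [8] and, for the value of $\psi^2$, Gerstenberger and Vogel [7]. Its proof is recalled in Section A.4.

**Lemma 3.3.** *As $b\to\infty$, $\sqrt b\,(G(\mathbf Z)-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\psi^2)$.*

*Proof of Theorem 2.2.* Let $f$ be bounded and 1-Lipschitz. By (2), Proposition 3.2 applies to $F(x)=f(\sqrt b\,(G(x)-\theta))/(2\sqrt b)$. It gives

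$$\bigl|\mathbb Ef\bigl(\sqrt b\,(G(\mathbf W)-\theta)\bigr)-\mathbb Ef\bigl(\sqrt b\,(G(\mathbf Z)-\theta)\bigr)\bigr|\le 2C\sqrt{b\,\ell^{-\eta}}\longrightarrow0,$$

because $1-s<s\eta$. By Lemma 3.3, $\sqrt b\,(G(\mathbf W)-\theta)$ therefore converges in distribution to $\mathcal N(0,\psi^2)$. Since $s>1/(1+\eta)>1/2$, Proposition 3.1 and (2) give $\sqrt b\,|G(\mathbf L)-G(\mathbf W)|\xrightarrow{\mathbb P}0$. ∎

## 4. Extensions

Apart from the values of $\theta$ and $\psi^2$, nothing depends on the particular kernel $|x-y|$. If $K$ is even and Lipschitz, then $G_K(x)=\frac1{b(b-1)}\sum_{j\ne k}K(x_j-x_k)$ satisfies (2) up to a constant factor. Under the assumptions of Theorem 2.2, the same proof gives

$$\sqrt b\,\bigl(G_K(\mathbf L)-\mathbb EK(Z_1-Z_2)\bigr)\xrightarrow{\mathcal D}\mathcal N\bigl(0,\,4\operatorname{Cov}(K(Z_1-Z_2),K(Z_1-Z_3))\bigr).$$

## Appendix A. Proofs

Constants $C$ may differ between occurrences. They depend only on the law of $(Y_i)$, on $\mu$ and $\sigma_H$, and on the fixed exponents.

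### A.1. An Auxiliary Result from the Literature

**Theorem A.1** (Davydov's inequality; [6], Section 1.2, Theorem 3). *Let $\zeta$ be $\mathcal F_a$-measurable and let $\zeta'$ be $\sigma(Y_i,\ i\ge a+k)$-measurable. For $u,v\in(1,\infty]$ with $1/u+1/v<1$,*

$$|\operatorname{Cov}(\zeta,\zeta')|\le8\,\alpha(k)^{1-1/u-1/v}\,\|\zeta\|_u\|\zeta'\|_v .$$

Put $p=2+\delta$ and $\lambda=\rho(1+\delta)/\delta>2$. Our assumptions give $\|\xi_1\|_p<\infty$ and $\alpha(k)\le Ck^{-\lambda p/\delta}$. Since $(1+\delta)/\delta\ge2$, Theorem A.1 yields

$$|\operatorname{Cov}(\zeta,\zeta')|\le C\|\zeta\|_u\|\zeta'\|_v\cdot\begin{cases}k^{-\lambda},&(u,v)=(p,p)\text{ or }(\infty,p/2),\\ k^{-2\lambda},&(u,v)=(\infty,p).\end{cases} \tag{3}$$

In particular, the autocovariances of $(Y_i)$ and of $(Y_i^2)$ at lag $k$ are $O(k^{-\lambda})$ and thus summable. For every finite set $I$ and all real $c_i$, it follows that

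$$\Bigl\|\sum_{i\in I}c_iY_i\Bigr\|_2+\Bigl\|\sum_{i\in I}c_i\xi_i\Bigr\|_2\le C\sqrt{|I|}\,\max_{i\in I}|c_i| . \tag{4}$$

### A.2. Linearization

*Proof of Proposition 3.1.* By scaling, we may take $\sigma_H=1$. Let $\varepsilon=\ell^{-1/2}+b^{-1}$. The condition $1/2<s<3/4$ gives $\sqrt n\,\varepsilon^2\to0$, and hence also $b\varepsilon^2\to0$.

For $i\in B_j$, write $\tilde X_i=Y_i+d_i-\bar Y_j$, where $\bar Y_j$ is the block average of the $Y_i$ and $d_i$ is $\mu(i/n)$ minus its block average. We have $|d_i|\le C/b$ because $\mu$ is Lipschitz, and $\|\bar Y_j\|_2\le C\ell^{-1/2}$ by (4). For $I\subset B_j$, (4) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb E\Bigl|\sum_{i\in I}(\tilde X_i^2-Y_i^2)\Bigr|&=\mathbb E\Bigl|2\sum_{i\in I}d_iY_i-2\bar Y_j\sum_{i\in I}Y_i+\sum_{i\in I}(d_i-\bar Y_j)^2\Bigr|\\&\le C\bigl(\sqrt{|I|}\,\varepsilon+|I|\,\varepsilon^2\bigr).\end{aligned} \tag{5}$$

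Put $A_j=\kappa W_j/\sqrt\ell$. By (4), and by (5) with $I=B_j$,

$$\hat\sigma_j^2=1+A_j+R_j,\qquad \mathbb EA_j^2+\mathbb E|R_j|\le C\varepsilon^2 . \tag{6}$$

Thus $\Delta=\sum_j(A_j^2+|R_j|)$ satisfies $\mathbb E\Delta\le Cb\varepsilon^2\to0$, so $\mathbb P(\Delta\le1/16)\to1$. On this event all $|A_j|$ and $|R_j|$ are at most $1/4$, whence $|\log\hat\sigma_j^2-A_j|\le A_j^2+2|R_j|$ and

$$\frac1{\sqrt b}\sum_{j=1}^b|L_j-W_j|\le\frac2\kappa\sqrt{\frac\ell b}\;\Delta .$$

The right-hand side has expectation at most $C\sqrt n\,\varepsilon^2\to0$. ∎

### A.3. Gaussian Replacement

We call a random function $\mathcal F_a$-measurable if it has the form $x\mapsto H(Y_1,\dots,Y_a,x)$ with $H$ Borel. The following lemma bounds the cost of one exchange.

**Lemma A.2.** *Let $t\ge1$, $m=\lceil t^{1/(2\lambda)}\rceil$, $i\ge2m$ and $T=\sum_{r=1}^{2m-1}\xi_{i-r}$. Let $g$ be an $\mathcal F_{i-2m}$-measurable random $C^3$ function with*

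$$|g'|\le1,\qquad|g''|\le t^{-1/2},\qquad|g'''|\le t^{-1}. \tag{7}$$

*Then $\bigl|\mathbb E[g(T+\xi_i)-g(T+Z)]\bigr|\le Ct^{-(1+\eta)/2}$.*

*Proof.* Write $g(y)=g(0)+g'(0)y+\frac12g''(0)y^2+Q(y)$. As $Z$ is independent of $(g,T)$, the expectation in question equals

$$\mathbb E[g'(0)\xi_i]+\tfrac12\,\mathbb E\bigl[g''(0)(\xi_i^2+2T\xi_i-1)\bigr]+\mathbb E\bigl[Q(T+\xi_i)-Q(T+Z)\bigr].$$

We bound the three terms in absolute value, using $m^{-\lambda}\le t^{-1/2}$.

*First term.* By (3) with $(u,v)=(\infty,p)$, it is at most $Cm^{-2\lambda}\le C/t$.

*Second term.* Let $\gamma_r=\mathbb E\xi_1\xi_{1+r}$. The definition of $\kappa$ says that $\gamma_0+2\sum_{r\ge1}\gamma_r=1$, so

$$\xi_i^2+2T\xi_i-1=(\xi_i^2-\gamma_0)+2\sum_{r=1}^{2m-1}(\xi_{i-r}\xi_i-\gamma_r)-2\sum_{r\ge2m}\gamma_r .$$

For every $0\le r<2m$,

$$\bigl|\mathbb E[g''(0)(\xi_{i-r}\xi_i-\gamma_r)]\bigr|\le Ct^{-1/2}m^{-\lambda}.$$

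Indeed, if $r\le m$, apply (3) with $(\infty,p/2)$ to $g''(0)$ and $\xi_{i-r}\xi_i$, which are $2m-r\ge m$ steps apart. If $r>m$, apply (3) with $(p,p)$ to $g''(0)\xi_{i-r}$ and $\xi_i$, and use $|\gamma_r|\le Cr^{-\lambda}$. Since also $\sum_{r\ge2m}|\gamma_r|\le Cm^{1-\lambda}$, the second term is at most $Ct^{-1/2}m^{1-\lambda}\le Cm/t$.

*Third term.* By (7),

$$|Q'(y)|=|g'(y)-g'(0)-g''(0)y|\le\min\Bigl(\frac{2|y|}{\sqrt t},\frac{y^2}t\Bigr)\le2\Bigl(\frac{|y|}{\sqrt t}\Bigr)^{1+\delta}.$$

The mean value theorem, Hölder's inequality and the trivial estimate $\|T\|_p\le2m\|\xi_1\|_p$ bound the third term by

$$2t^{-(1+\delta)/2}\,\|\xi_i-Z\|_p\,\bigl\||T|+|\xi_i|+|Z|\bigr\|_p^{1+\delta}\le C(m/\sqrt t)^{1+\delta}.$$

The last bound dominates the other two, since $m,t\ge1$ and $\delta\le1$. Finally, $m^{1+\delta}\le4t^{\delta/(2\rho)}$, and so $(m/\sqrt t)^{1+\delta}\le4t^{-(1+\eta)/2}$. ∎

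*Proof of Proposition 3.2.* Fix $j$, let $a=(j-1)\ell$ and $S_k=\xi_{a+1}+\dots+\xi_{a+k}$, with $S_0=0$. Define

$$h(x)=b\sqrt\ell\;\mathbb E_{\mathbf Z}\,F\bigl(W_1,\dots,W_{j-1},\,x/\sqrt\ell,\,Z_{j+1},\dots,Z_b\bigr),$$

where $\mathbb E_{\mathbf Z}$ integrates over the normal variables only. The random function $h$ is 1-Lipschitz and $\mathcal F_a$-measurable. Exchanging one coordinate at a time shows that $\mathbb EF(\mathbf W)-\mathbb EF(\mathbf Z)$ is the sum over $j$ of the terms $\mathbb E[h(S_\ell)-h(\sqrt\ell Z)]/(b\sqrt\ell)$. It therefore suffices to prove

$$\bigl|\mathbb E[h(S_\ell)-h(\sqrt\ell Z)]\bigr|\le C\ell^{(1-\eta)/2}. \tag{8}$$

Let $\varphi$ be the standard normal density, and put $h_t(x)=\int h(x+\sqrt t\,z)\varphi(z)\,dz$ for $t\ge0$. Then

$$h_0=h,\qquad h_{t+1}(x)=\int h_t(x+z)\varphi(z)\,dz,\qquad|h_{t+1}-h_t|\le1 .$$

For $t\ge1$, the function $h_t$ satisfies (7). To see this, differentiate the convolution to get

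$$h_t^{(1+r)}(x)=(-1)^rt^{-r/2}\int h'(x+\sqrt t\,z)\,\varphi^{(r)}(z)\,dz,\qquad r=0,1,2,$$

and note that $|h'|\le1$ almost everywhere, $\int|\varphi'|=2\varphi(0)<1$ and $\int|\varphi''|=4\varphi(1)<1$.

The expectation in (8) equals $\mathbb E[h_0(S_\ell)-h_\ell(0)]$. It differs by at most $2$ from the telescoping sum

$$\mathbb E[h_1(S_\ell)-h_{\ell+1}(0)]=\sum_{k=1}^\ell D_k,$$

where, with $t=\ell+1-k$,

$$D_k=\mathbb E[h_t(S_k)-h_{t+1}(S_{k-1})]=\mathbb E[h_t(S_{k-1}+\xi_{a+k})-h_t(S_{k-1}+Z)].$$

Let $m=\lceil t^{1/(2\lambda)}\rceil$. If $k\ge2m$, Lemma A.2 with $i=a+k$ and $g(y)=h_t(S_{k-2m}+y)$ gives $|D_k|\le Ct^{-(1+\eta)/2}$. At most $2\lceil\ell^{1/(2\lambda)}\rceil$ indices $k$ remain, and for these $|D_k|\le\mathbb E|\xi_1-Z|\le C$. Since $\eta<1$ and $1/\lambda\le\delta/\rho\le1-\eta$,

$$\sum_{k=1}^\ell|D_k|\le C\ell^{1/(2\lambda)}+C\sum_{t=1}^\ell t^{-(1+\eta)/2}\le C\ell^{(1-\eta)/2}.$$

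This proves (8). ∎

### A.4. The Gaussian Case

*Proof of Lemma 3.3.* We have $\mathbb E|Z_1-Z_2|=\theta$. Let $w(x)=\mathbb E|x-Z|-\theta$. The variables $|Z_j-Z_k|-\theta-w(Z_j)-w(Z_k)$, $j<k$, are centered and uncorrelated, with a common finite variance. Hence $G(\mathbf Z)-\theta$ differs from $\frac2b\sum_jw(Z_j)$ by $O(1/b)$ in $L^2$. The central limit theorem for i.i.d. variables gives a centered normal limit with variance

$$4\operatorname{Var}w(Z)=4\bigl(\mathbb E|(Z_1-Z_2)(Z_1-Z_3)|-\theta^2\bigr).$$

If $(M,\Theta)$ are the polar coordinates of a standard normal vector in the plane, then $(Z_1-Z_2,Z_1-Z_3)$ has the law of $\sqrt2\,M\,(\cos(\Theta-\frac\pi6),\cos(\Theta+\frac\pi6))$. The product of these two coordinates is $M^2(\frac12+\cos2\Theta)$, and $\mathbb EM^2=2$. Therefore

$$\mathbb E|(Z_1-Z_2)(Z_1-Z_3)|=\frac1\pi\int_0^\pi|1+2\cos x|\,dx=\frac13+\frac{2\sqrt3}\pi,$$

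and the limit variance is $\psi^2$. ∎

This completes the proof of Theorem 2.2.

### A.5. Estimation of the Long-run Variance

*Proof of Corollary 2.4.* Again we may take $\sigma_H=1$. Since $\hat\sigma_H^2-1=\kappa N^{-1}\sum_{i\le N}\xi_i+b^{-1}\sum_jR_j$, (4) and (6) give

$$\mathbb E|\hat\sigma_H^2-1|\le C(n^{-1/2}+\varepsilon^2)\le Cn^{-1/2}.$$

Define $\tilde{\mathbf W}\in\mathbb R^{\tilde b}$ like $\mathbf W$, but with block length $\tilde\ell$. Each block of length $\tilde\ell\le\ell$ meets at most two of the $B_j$. By (5), uniformly in $j$,

$$\mathbb E|V_j-\kappa\tilde W_j|\le C\Bigl(\varepsilon+\sqrt{\tilde\ell}\,\varepsilon^2+\sqrt{\tilde\ell/n}\Bigr)=o(b^{-1/2}),$$

because $b\varepsilon^2\to0$, $\sqrt n\,\varepsilon^2\to0$ and $q<s$. Proposition 3.2, applied with $\tilde\ell$, $\tilde b$ and $F(x)=\bigl|\tilde b^{-1}\sum_j|x_j|-\sqrt{2/\pi}\bigr|$, gives

$$\mathbb EF(\tilde{\mathbf W})\le\mathbb EF(Z_1,\dots,Z_{\tilde b})+C\tilde\ell^{-\eta/2}\le\tilde b^{-1/2}+C\tilde\ell^{-\eta/2}=o(b^{-1/2}),$$

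because $q<s$ and $q\eta>1-s$. The three estimates together show that $\hat\kappa=\kappa+o_{\mathbb P}(b^{-1/2})$.

Replacing $\kappa$ by $\hat\kappa$ changes the statistic in Theorem 2.2 by $\sqrt b\,(\kappa/\hat\kappa-1)\,G(\mathbf L)$. This tends to zero in probability, since $G(\mathbf L)\xrightarrow{\mathbb P}\theta$. ∎
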